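# The Prediction Value Misses the Shapley Value by 1/e in Large Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** The prediction value (PV) compares the expected worth of a random coalition when a player is inside it and when she is outside. It is known that, with three or more players, no distribution over coalitions turns the PV into the Shapley value. We determine how close it can get. For $n$ players, the least possible worst-case error over simple games is $1/e-1/n+O(n^{-2})$. The lower bound holds for arbitrary distributions and needs only weighted games with one special voter. All asymptotically optimal distributions induce the same explicit limit law of the vote share. We also quantify the fact that only independent votes make the PV a probabilistic value. If no vote is deterministic and the PV is within $\varepsilon$ of a probabilistic value on all $[0,1]$-valued games, then the votes are within $O(\varepsilon n/\log n)$ of independence in total variation. The order $n/\log n$ is optimal.

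## 1. Introduction

A voter can be important because changing her vote would change the outcome, or because learning her vote would change our forecast. The Shapley value (Shapley 1953) and the other probabilistic values (Weber 1988) measure importance of the first kind. The *prediction value* of Koster, Kurz, Lindner and Napel (2017) measures the second. For Boolean functions, the same quantity was studied as a voter's *effect* by Häggström, Kalai and Mossel (2006).

Koster et al. establish two limits on reconciling these views (Theorem 2 and Corollary 1 of their 2013 preprint). The PV is a probabilistic value only if votes are independent. And for $n\ge3$, no distribution of votes makes it the Shapley value. Both results concern exact equality. They leave room for a distribution under which the PV is an excellent proxy for the Shapley value in large assemblies. The two obvious candidates fail, for opposite reasons.

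**Example 1.** Draw $x$ uniformly from $[0,1]$ and let everybody vote *yes* independently with probability $x$. This is the usual behavioral model for the Shapley value (Straffin 1977). If player $i$ has no weight and the others decide by simple majority, her Shapley value is $0$, while her PV tends to $3/4-1/4=1/2$ as $n\to\infty$.

Independent fair coins remove this discrepancy. But now give $i$ two percent of the total weight in a majority game, and divide the rest equally. Her Shapley value tends to $1/49$, while her PV under fair coins tends to $1$.

We show that the best compromise has worst-case error tending to $1/e\approx0.368$. It is obtained by drawing $x$ from the density $1/(2\min\{x,1-x\})$ on $[\frac1{2e},1-\frac1{2e}]$. Most of the work lies in proving that no other distribution does better in the limit. The usual symmetrization argument is unavailable, because the PV is not linear in the distribution when the players' acceptance probabilities vary.

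The closest later work is by Wang and Jia (2023a, 2023b). Their *maximum sample reuse* estimator in data valuation is the empirical PV. They too show that no sampling distribution yields the Shapley value exactly. Our result identifies the least worst-case limiting bias of this estimator on simple games. We know of no earlier lower bound that stays positive as $n$ grows.

Our second result is a sharp quantitative form of the independence theorem. It builds on the influence inequalities of Kahn, Kalai and Linial (1988) and Talagrand (1994). Young and Pfister (2024) bound the $L^1$ influences of real-valued functions in terms of the variance and a ratio of norms. We need, and derive, a bound in terms of the $L^1$ deviation alone that is uniform over product measures.

Section 2 fixes notation. Section 3 treats the Shapley value and Section 4 general probabilistic values. Section 5 concludes, and the longer proofs are in the appendix.

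## 2. Probabilistic games and test games

Let $N$ be a set of $n\ge2$ players. A *TU game* is a map $v\colon2^N\to\mathbb R$ with $v(\varnothing)=0$. It is *simple* if it is monotone, $\{0,1\}$-valued and has $v(N)=1$.

For a random coalition $S$ with distribution $P$, write $p_i=P(i\in S)$ and $q_i=1-p_i$, and let $X=|S|/n$ be the *vote share*. Call $P$ *non-degenerate* if $0<p_i<1$ for all $i$. The PV is
$$\xi_i(v,P)=\mathbb E[v(S)\mid i\in S]-\mathbb E[v(S)\mid i\notin S].$$
As in Koster et al., an expectation conditional on a null event is read as zero.

A *probabilistic value* has the form $\Psi_i(v)=\mathbb E_{Q_i}[v(S\cup i)-v(S)]$, where each $Q_i$ is a distribution on $2^{N\setminus i}$. The Shapley value $\varphi$ results when $Q_i$ picks a size uniformly from $\{0,\dots,n-1\}$ and then a uniform coalition of that size.

**Definition 1.** The *error* of $P$ and the optimal error are
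$$D(P)=\max_{v\text{ simple}}\ \max_{i\in N}\,|\xi_i(v,P)-\varphi_i(v)|,\qquad D_n=\inf_PD(P).$$

**Definition 2.** For integers $0\le s,t\le n-1$ with $s+t\le n$, the *test game* $w_{i,s,t}$ is the weighted game with quota $n-t$, weight $n-s-t$ for player $i$, and weight $1$ for everybody else. Put
$$\delta(P)=\max_{i,s,t}\,|\xi_i(w_{i,s,t},P)-\varphi_i(w_{i,s,t})|\le D(P).$$

In $w_{i,s,t}$, a coalition containing $i$ wins if $|S|>s$, and one without $i$ wins if $|S|\ge n-t$. The test games of $i$ are therefore exactly the simple games that are symmetric in $N\setminus i$. Since $\varphi_i(w_{i,s,t})=(n-s-t)/n$, for non-degenerate $P$ we have
$$\xi_i(w_{i,s,t},P)-\varphi_i(w_{i,s,t})=\Big[\frac sn-P(|S|\le s\mid i\in S)\Big]+\Big[\frac tn-P(|S|\ge n-t\mid i\notin S)\Big].\tag{1}$$

**Remark 1.** A monotone game with $v(N)=1$ is the average over $u\in(0,1)$ of the simple games $\mathbf 1[v>u]$. Admitting all such games in Definition 1 would thus leave $D(P)$ unchanged.

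Moreover, $D(P)=\delta(P)$ whenever $P(S)$ depends only on $|S|$. In that case, averaging a simple game over the permutations of $N\setminus i$ preserves both $\xi_i$ and $\varphi_i$. The level sets of the averaged game are test games of $i$.

## 3. Approximating the Shapley value

Define the probability density
$$\gamma(x)=\frac1{2\min\{x,1-x\}}\quad\text{for }\frac1{2e}\le x\le1-\frac1{2e},\qquad\gamma(x)=0\quad\text{otherwise}.$$
Let $P^*$ draw $x$ from $\gamma$ and then include each player independently with probability $x$.

**Proposition 1.** *For every $n\ge2$ we have $D(P^*)\le1/e$.*

*Proof.* Fix a simple game $v$ and a player $i$. Let $S\subseteq N\setminus i$ contain each player independently with probability $x$, and put $F_1(x)=\mathbb E\,v(S\cup i)$ and $F_0(x)=\mathbb E\,v(S)$. These polynomials are nondecreasing on $[0,1]$, with values in $[0,1]$. Owen's (1972) formula gives $\varphi_i(v)=\int_0^1(F_1-F_0)\,dx$. As $p_i=1/2$,
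$$\xi_i(v,P^*)-\varphi_i(v)=\int_0^1F_1(x)\big(2x\gamma(x)-1\big)dx-\int_0^1F_0(x)\big(2(1-x)\gamma(x)-1\big)dx.$$

Let $a(s)=s-\int_0^s2x\gamma(x)\,dx$. This function rises from $0$ to $\frac1{2e}$, stays constant until $s=1/2$, falls to $-\frac1{2e}$, and rises back to $a(1)=0$. Integration by parts turns the first integral into $\int_0^1aF_1'\,dx$, whose absolute value is at most $\frac1{2e}$. The substitution $x\mapsto1-x$ gives the same bound for the second integral. ∎

Prescribing the coalition size directly gains a term $1/n$.

**Proposition 2.** *$D_n\le1/e-1/n+O(n^{-2})$.*

*Proof.* Let $n$ be large and put $g_k=1/(2\min\{k,n-k\})$. Choose an integer $1\le r<n/2$ and $\vartheta\in(0,1]$ with
$$\vartheta/r+\sum_{r<k<n-r}g_k=1.\tag{2}$$
Give size $k$ probability $g_k$ for $r<k<n-r$, and give each of the sizes $r$ and $n-r$ probability $\vartheta/(2r)$. Let $P$ be uniform within each size.

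Write $H_r$ for the harmonic number, $c_E$ for Euler's constant, and $\rho=r-\vartheta$. Equation (2) says that $H_r-\vartheta/r+1=\sum_{0<k<n}g_k$. The standard expansion of harmonic numbers gives, for either parity of $n$,
$$\sum_{0<k<n}g_k=\ln\frac n2+c_E+O(n^{-2}),\qquad H_r-\frac\vartheta r=\ln\Big(\rho+\frac12\Big)+c_E+O(r^{-2}).$$
Hence $r\sim n/(2e)$ and $\rho=n/(2e)-1/2+O(1/n)$.

The distribution $P$ is invariant under complementation. So (1) equals $a_s+a_t$, where $a_s=s/n-P(|S|\le s\mid i\in S)$. Also $P(|S|=k\mid i\in S)=\frac{2k}nP(|S|=k)$. It follows that:

- $a_s=\min\{s,\rho\}/n$ for $s\le n/2$;
- $a_s$ is nonincreasing for $\lfloor n/2\rfloor\le s\le n-r-1$;
- $a_s\ge s/n-1$ for all $s$, with equality for $s\ge n-r$.

Thus $-(r+1)/n\le a_s\le\rho/n$ for all $s$. In a test game one of $s,t$ is at most $n/2$, so $-(r+1)/n\le a_s+a_t\le2\rho/n$. For large $n$ we have $r+1\le2\rho$, and Remark 1 gives $D(P)\le2\rho/n$. ∎

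Our main result is the matching lower bound.

**Theorem 1.** *For every $n\ge2$ and every distribution $P$ on $2^N$,*
$$D(P)\ge\delta(P)\ge\frac1e-\frac2n.$$
*Moreover, both $D_n$ and $\inf_P\delta(P)$ equal*
$$\frac1e-\frac1n+O(n^{-2}).$$

The proof is in the appendix. It confronts each player with a mixture of test games adapted to her acceptance probability $p_i$, and weights her error by $p_iq_i$. The weighted average depends on $P$ only through the $p_i$ and the law of $X$. A suitable choice of mixtures eliminates the law of $X$. Convexity then reduces the problem to an inequality in one variable.

The density $\gamma$ is forced by asymptotic optimality.

**Theorem 2.** *Let $P_n$ be distributions for $n$ players with $D(P_n)\to1/e$. Then $\frac1n\sum_i(p_i-\frac12)^2\to0$, and the vote share converges in distribution to the law with density $\gamma$.*

In particular, under such distributions the vote share lies between 18 and 82 percent with probability tending to one.

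## 4. Approximating probabilistic values

We now let the target be any probabilistic value. For two values $\Phi$ and $\Psi$, let $\|\Phi-\Psi\|$ be the maximum of $|\Phi_i(v)-\Psi_i(v)|$ over all players and all TU games with $0\le v\le1$, monotone or not. Put
$$\varepsilon(P)=\inf\{\|\xi(\cdot,P)-\Psi\|:\Psi\text{ a probabilistic value}\}.$$
Let $A_i$ and $B_i$ be the laws of $S\setminus i$ given $i\in S$ and $i\notin S$, respectively. Write $d_{TV}$ for total variation distance.

**Proposition 3.** *For non-degenerate $P$ we have $\varepsilon(P)=\max_id_{TV}(A_i,B_i)$.*

*Proof.* Choose $\mathcal E\subseteq2^{N\setminus i}$ with $|A_i(\mathcal E)-B_i(\mathcal E)|=d_{TV}(A_i,B_i)$. After passing to the complement if necessary, $\varnothing\notin\mathcal E$. In the game $v(S)=\mathbf 1[S\setminus i\in\mathcal E]$, every probabilistic value gives zero to $i$, while $|\xi_i|=d_{TV}(A_i,B_i)$.

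Conversely, the choice $Q_i=A_i$ gives $\xi_i(v,P)-\Psi_i(v)=\mathbb E_{A_i}v-\mathbb E_{B_i}v$. This is at most $d_{TV}(A_i,B_i)$ in absolute value. ∎

Decoupling the players one at a time shows that $P$ is within $n\,\varepsilon(P)$ of a product measure. This can be improved by a logarithmic factor, and by no more.

**Theorem 3.** *There is an absolute constant $C$ with the following properties.*

*(i) Let $n\ge2$, let $P$ be non-degenerate, and let $\Pi$ be the product measure with the same marginals. Then both $d_{TV}(P,\Pi)$ and $\|\xi(\cdot,P)-\xi(\cdot,\Pi)\|$ are at most $C\frac n{\ln n}\,\varepsilon(P)$.*

*(ii) For every $n\ge5$ there is a non-degenerate $P$ with $\varepsilon(P)\le C\frac{\ln n}n$ such that, for every non-degenerate product measure $\Pi$, both distances are at least $1/40$.*

The proof is in the appendix.

## 5. Concluding remarks

The two impossibility results of Koster et al. respond differently to approximation. The gap between the PV and the Shapley value persists, and tends to $1/e$. By contrast, a PV can be arbitrarily close to some probabilistic value in a large assembly while the votes stay bounded away from independence.

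Theorem 1 concerns the PV itself, with one distribution used for all games. It does not cover corrections that combine several players' scores. For instance, under the sampling distribution of Jia et al. (2019), the differences $\xi_i-\xi_j$ are proportional to $\varphi_i-\varphi_j$ (see Wang and Jia 2023b).

## Appendix

### Proof of Theorem 1

Degenerate distributions are easily excluded. If $p_i=0$, player $i$'s error in $w_{i,0,0}$ is $1$. If $p_i=1$, her error in $w_{i,0,n-1}$ is $1-1/n$. In both cases $\delta(P)\ge1/2$.

So let $P$ be non-degenerate. For $0<p<1$ and $q=1-p$, define the *tent*
$$T_p(y)=\min\{py,\,q(1-y)\}=py-(y-q)_+,\qquad0\le y\le1.$$
Put
$$\Gamma=\frac1n\sum_iT_{p_i},\qquad\bar p=\frac1n\sum_ip_i=\mathbb EX,\qquad V=\frac1n\sum_ip_iq_i.$$
The function $\Gamma$ is concave and piecewise linear, vanishes at $0$ and $1$, and satisfies $|\Gamma'|\le1$. Since $T_p(1/2)=\min\{p,q\}/2$,
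$$\Gamma(1/2)\le\min\{\bar p/2,\ (1-\bar p)/2,\ V\}.\tag{3}$$

Lemma 1 gives a family of lower bounds indexed by a function $f$. Lemma 2 chooses $f$ up to one parameter, and Lemma 3 chooses that parameter. Lemma 4 is used for the second-order term.

**Lemma 1.** *If $f\colon[0,1]\to[0,1]$ is nondecreasing with $f(0)=0$ and $f(1)=1$, then*
$$\Big(\delta(P)+\frac1n\Big)V\ge\mathbb E\Big[(X-\bar p)\big(f(X)-\tfrac12\big)+\Gamma(f(X))\Big]-\frac1n\sum_{k=0}^n\Gamma(f(k/n)).$$

*Proof.* Write $f_k=f(k/n)$ and define
$$v_i(S)=\begin{cases}\min\{f_{|S|},q_i\}/q_i&\text{if }i\in S,\\ (f_{|S|}-q_i)_+/p_i&\text{if }i\notin S.\end{cases}$$
This game is monotone, because $(y-q_i)_+/p_i\le y\le\min\{y,q_i\}/q_i$ on $[0,1]$. It is symmetric in $N\setminus i$, with $v_i(\varnothing)=0$ and $v_i(N)=1$. Hence it is an average of test games of $i$, and
$$\xi_i(v_i,P)-\varphi_i(v_i)\le\delta(P).\tag{4}$$

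With $x_i=\mathbf 1[i\in S]$ and $Y=f(X)$,
$$p_iq_i\,\xi_i(v_i,P)=\mathbb E\big[x_i\min\{Y,q_i\}-(1-x_i)(Y-q_i)_+\big]=\mathbb E\big[(x_i-p_i)Y+T_{p_i}(Y)\big].$$
Using $p\min\{y,q\}-q(y-q)_+=T_p(y)$, together with $f_0=0$ and $f_n=1$, we also get
$$p_iq_i\,\varphi_i(v_i)=\frac1n\sum_{k=1}^np_i\min\{f_k,q_i\}-\frac1n\sum_{k=0}^{n-1}q_i(f_k-q_i)_+=\frac1n\sum_{k=0}^nT_{p_i}(f_k)+\frac{p_iq_i}n.$$
Multiply (4) by $p_iq_i$, average over $i$, and use $\mathbb E[X-\bar p]=0$. ∎

For $0<\mu<\Gamma(1/2)$, define
$$J(\mu,\Gamma)=\int_0^1\frac{(\mu-\Gamma(y))_+\,\Gamma'(y)}{\frac12-y}\,dy=2\mu^2+\int_0^1\frac{(\mu-\Gamma(y))_+^2}{2(y-\frac12)^2}\,dy.\tag{5}$$
Both integrands vanish near $1/2$, and the second equality is integration by parts. The same definition applies with a single tent in place of $\Gamma$.

**Lemma 2.** *If $0<\mu<\Gamma(1/2)$, then*
$$\Big(\delta(P)+\frac1n\Big)V\ge\mu-J(\mu,\Gamma)-R$$
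*for a number $R\le V/n$. If moreover $\Gamma(1/2)-\mu\ge1/20$, then $|R|\le C_0/n^2$ for an absolute constant $C_0$.*

*Proof.* The set $\{\Gamma\ge\mu\}$ is an interval $[y_-,y_+]$ with $0<y_-<1/2<y_+<1$. On $[0,y_-]\cup[y_+,1]$ put
$$x(y)=\bar p+\frac{\mu-\Gamma(y)}{y-\frac12}.$$
Except at finitely many points, $x'(y)=L(y)/(y-\frac12)^2$, where by concavity
$$L(y)=\Gamma(y)+\Gamma'(y)(\tfrac12-y)-\mu\ge\Gamma(1/2)-\mu>0.$$
So $x(\cdot)$ maps $[0,y_-]$ increasingly onto $[\bar p-2\mu,\bar p]$, and $[y_+,1]$ increasingly onto $[\bar p,\bar p+2\mu]$. Both images lie in $(0,1)$ by (3).

Let $f$ be the inverse map, with $f(\bar p)=y_-$, extended by $0$ on the left and by $1$ on the right. Then
$$(x-\bar p)\big(f(x)-\tfrac12\big)+\Gamma(f(x))\ge\mu\qquad\text{for all }x\in[0,1].$$
Indeed, equality holds if $|x-\bar p|\le2\mu$, and otherwise the left side is $|x-\bar p|/2$.

The function $h=\Gamma\circ f$ is continuous. It is nondecreasing from $h(0)=0$ to $h(\bar p)=\mu$, and nonincreasing from there to $h(1)=0$. Substitute $x=x(y)$ and integrate by parts on each branch. The boundary terms $(x(y)-\bar p)\Gamma(y)$ vanish, so
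$$\int_0^1h(x)\,dx=-\int_{[0,y_-]\cup[y_+,1]}(x(y)-\bar p)\,\Gamma'(y)\,dy=J(\mu,\Gamma).$$
Lemma 1 now gives the claimed inequality with
$$R=\frac1n\sum_{k=0}^nh(k/n)-\int_0^1h(x)\,dx.$$

Each set $\{h>u\}$ is an interval, and an interval of length $\ell$ contains at most $n\ell+1$ of the points $k/n$. Integrating over $0<u<\mu$ yields $R\le\mu/n\le V/n$.

Finally, suppose $\Gamma(1/2)-\mu\ge1/20$. On each branch,
$$h'(x(y))=\frac{\Gamma'(y)(y-\frac12)^2}{L(y)}.$$
Since $\Gamma'$ is monotone and bounded by $1$, the supremum norms and total variations of numerator and denominator are bounded by absolute constants. As $L\ge1/20$, the same holds for the quotient. Off the two branches $h'=0$. Thus the total variation of $h'$ on $[0,1]$ is at most an absolute constant $C_0$.

Now $R$ is the error of the trapezoidal rule for $h$. On each cell of length $1/n$, this error is at most $n^{-2}$ times the oscillation of $h'$ on the cell. Summing gives $|R|\le C_0/n^2$. ∎

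Write $\tau=1-1/e$.

**Lemma 3.** *There is a function $m$ on $(0,1)$, continuous at $1/2$ with $m(1/2)=\tau/4$, such that $0<m(p)<T_p(1/2)$ and*
$$m(p)-J(m(p),T_p)\ge pq\Big(\frac1e+\frac{(q-p)^2}{100}\Big).$$

*Proof.* Let $\eta(u)=-u\ln u$. For $0<m<T_p(1/2)$, the left branch of the tent contributes
$$\int_0^{m/p}\frac{p(m-py)}{\frac12-y}\,dy=pm-\frac{p^2}2\,\eta(1-2m/p)$$
to the first integral in (5). The right branch contributes the same expression with $q$ in place of $p$. Therefore
$$2\big(m-J(m,T_p)\big)=p^2\eta(1-2m/p)+q^2\eta(1-2m/q).\tag{6}$$
By symmetry we may assume $p\le q$. Put $d=q-p$.

*Case 1: $p/q\ge2/5$.* Set $2m=\tau(p+d/3)$. Since $d\le3p/2$, we have $2m\le\frac32\tau p<p$. The two arguments of $\eta$ in (6) are
$$\frac1e-\frac{\tau d}{3p}\qquad\text{and}\qquad\frac1e+\frac{2\tau d}{3q}.$$
For the first we use $\eta(u)\ge\frac1e-e(u-\frac1e)^2$, which follows from $\ln(eu)\le eu-1$. For the second we use $\eta(u)\ge\frac1e-\frac e2(u-\frac1e)^2$. This holds for $u\ge1/e$ because $\eta'(1/e)=0$ and $\eta''\ge-e$ there. So (6) is at least
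$$\frac{p^2+q^2}e-\frac{e\tau^2d^2}3=\frac{2pq}e+\frac{3-(e-1)^2}{3e}\,d^2.$$
The last coefficient is $0.0058\ldots>1/200\ge2pq/100$, as required.

*Case 2: $p/q<2/5$.* As $2m\uparrow p$, expression (6) tends to $pq\,\eta(1-r)/r$ with $r=p/q$. Since $\eta$ is concave and $\eta(1)=0$, this limit is at least
$$pq\cdot\tfrac52\,\eta(\tfrac35)=pq\cdot\tfrac32\ln\tfrac53>0.76\,pq.$$
Choose $m<p/2$ for which (6) exceeds $0.76\,pq$. This suffices because $0.38>1/e+1/100$. ∎

Now put $m_i=m(p_i)$ and
$$\mu=\frac1n\sum_im_i<\Gamma(1/2),\qquad\sigma^2=\frac1n\sum_im_i^2-\mu^2\ge0.$$
Convexity gives $(\mu-\Gamma)_+^2\le\frac1n\sum_i(m_i-T_{p_i})_+^2$. The second form of (5) therefore yields
$$J(\mu,\Gamma)\le\frac1n\sum_iJ(m_i,T_{p_i})-2\sigma^2.$$
Introduce the probability weights $\omega_i=p_iq_i/(nV)$. Lemmas 2 and 3 combine to give
$$\delta(P)\ge\frac1e-\frac1n-\frac RV+\frac1{100}\sum_i\omega_i(q_i-p_i)^2+\frac{2\sigma^2}V.\tag{7}$$
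As $R\le V/n$, this proves $\delta(P)\ge1/e-2/n$.

**Lemma 4.** *If $\delta(P_n)\to1/e$, then $V\to1/4$, $\frac1n\sum_i(p_i-\frac12)^2\to0$ and $\Gamma(1/2)-\mu\to\frac1{4e}$.*

*Proof.* The $P_n$ are eventually non-degenerate, and the last two terms of (7) must tend to zero. In particular, $p_i\to1/2$ in probability when $i$ is drawn according to $\omega$. The functions $m(p)/(pq)$ and $m(p)^2/(pq)$ are bounded by $1$ and continuous at $1/2$. Hence
$$\frac\mu V=\sum_i\omega_i\frac{m_i}{p_iq_i}\to\tau,\qquad\frac1{nV}\sum_im_i^2=\sum_i\omega_i\frac{m_i^2}{p_iq_i}\to\frac{\tau^2}4.$$
So $\sigma^2/V=\tau^2(\frac14-V)+o(1)$, which forces $V\to1/4$. The second claim follows from $\frac14-V=\frac1n\sum_i(p_i-\frac12)^2$. It implies $\Gamma(1/2)\to1/4$, while $\mu\to\tau/4$. ∎

To finish, choose $P_n$ with $\delta(P_n)\le\inf_P\delta(P)+n^{-2}$. Proposition 1 and the bound just proved show that $\delta(P_n)\to1/e$. Since $\frac1{4e}>\frac1{20}$, Lemmas 2 and 4 give $R/V=O(n^{-2})$. Then (7) gives $\inf_P\delta(P)\ge1/e-1/n-O(n^{-2})$. Together with $\inf_P\delta(P)\le D_n$ and Proposition 2, this proves the theorem. ∎

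### Proof of Theorem 2

Theorem 1 implies $\delta(P_n)\to1/e$, so the first assertion is part of Lemma 4.

Let $G$ be any subsequential weak limit of the laws of $X$. For $s,t\in[0,1/2)$ put
$$M_1(s)=\int_{[0,s]}2x\,dG(x),\qquad M_0(t)=\int_{[1-t,1]}2(1-x)\,dG(x).$$
For any event $\mathcal E$ we have $|P(\mathcal E\mid i\in S)-2P(\mathcal E,\,i\in S)|\le|1-2p_i|$, and likewise for $i\notin S$. The average of these errors over $i$ tends to zero. Average (1) over $i$ for the games $w_{i,\lfloor sn\rfloor,\lfloor tn\rfloor}$ and pass to the limit. This gives
$$\big(s-M_1(s)\big)+\big(t-M_0(t)\big)\le1/e$$
whenever $s$ and $1-t$ are not atoms of $G$. By right-continuity it holds for all $s,t\in[0,1/2)$.

Let $\alpha,\beta\ge0$ be the suprema of the two brackets, so that $\alpha+\beta\le1/e$. Since $M_1(s)\ge(s-\alpha)_+$, Fubini's theorem gives
$$G\big((0,\tfrac12)\big)=M_1(\tfrac12-)+\int_0^{1/2}\frac{M_1(s)}{2s^2}\,ds\ge\frac12\ln\frac1{2\alpha}.$$
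In particular $\alpha>0$. Equality requires $M_1(s)=(s-\alpha)_+$ throughout. The same argument applies to $G((\frac12,1))$ and $\beta$. Consequently
$$1\ge G\big((0,\tfrac12)\big)+G\big((\tfrac12,1)\big)\ge\frac12\ln\frac1{4\alpha\beta}\ge\ln\frac1{\alpha+\beta}\ge1.$$
All these inequalities are therefore equalities. Thus $\alpha=\beta=\frac1{2e}$, the law $G$ has no mass on $\{0,\frac12,1\}$, and $M_0(s)=M_1(s)=(s-\frac1{2e})_+$. This says that $G$ has density $\gamma$. Since $[0,1]$ is compact, the whole sequence converges. ∎

### Proof of Theorem 3

Let $\Pi$ be a non-degenerate product measure with marginals $p_i$. For $\mathcal E\subseteq2^N$, let $I_i(\mathcal E)$ be the $\Pi$-probability that exactly one of $S\cup i$ and $S\setminus i$ lies in $\mathcal E$. Put $\tilde I_i=2\min\{p_i,q_i\}\,I_i\le I_i$.

We use Talagrand's (1994) inequality: there is an absolute constant $K$ such that, for the *uniform* measure in any dimension and every $\mathcal E$,
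$$\Pi(\mathcal E)(1-\Pi(\mathcal E))\le K\sum_i\frac{I_i(\mathcal E)}{\ln(e/I_i(\mathcal E))}.\tag{8}$$
Terms with $I_i=0$ are read as zero. Lemma 5 transfers (8) to other product measures by the binary expansion device of Bourgain et al. (1992). Lemma 6 extends it to real-valued functions by setting aside a few influential players, as in Friedgut's (1998) junta theorem.

**Lemma 5.** *For every non-degenerate product measure $\Pi$ and every $\mathcal E$,*
$$\Pi(\mathcal E)(1-\Pi(\mathcal E))\le2K\sum_i\frac{I_i(\mathcal E)}{\ln(e/\tilde I_i(\mathcal E))}.$$

*Proof.* By continuity we may assume that all $p_i$ are multiples of some $2^{-\ell}$. Take independent fair bits $b_{ij}$, and let $i\in S$ if and only if $\sum_{j=1}^\ell2^{-j}b_{ij}<p_i$.

The probability that flipping $b_{ij}$ changes $i$'s membership is at most $2^{1-j}$, and also at most $2\min\{p_i,q_i\}$. By independence, the influence of this bit on $\mathcal E$ is at most $\min\{2^{1-j}I_i,\tilde I_i\}$. Apply (8) to the bits, using the first bound in the numerators and the second in the logarithms, and sum over $j$. ∎

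**Lemma 6.** *There is an absolute constant $C_1$ such that, for $n\ge2$, every non-degenerate product measure $\Pi$ and every $F\colon2^N\to\mathbb R$,*
$$\mathbb E_\Pi|F-\mathbb E_\Pi F|\le C_1\frac n{\ln n}\,\max_i\mathbb E_\Pi|F(S\cup i)-F(S\setminus i)|.$$

*Proof.* Let $\mathcal E_t=\{F>t\}$ and $\zeta=n^{-1/4}$. Divide the levels $t$ into at most $2/\zeta$ classes according to the value of $\lfloor\Pi(\mathcal E_t)/\zeta\rfloor$. The sets $\mathcal E_t$ are nested, so $\Pi(\mathcal E_t\triangle\mathcal E_u)\le\zeta$ for $t,u$ in the same class.

If $i$ is pivotal at $S\subseteq N\setminus i$ for exactly one of $\mathcal E_t$ and $\mathcal E_u$, then $S$ or $S\cup i$ lies in their symmetric difference. Within a class we therefore have
$$|\tilde I_i(\mathcal E_t)-\tilde I_i(\mathcal E_u)|\le2\,\Pi(\mathcal E_t\triangle\mathcal E_u)\le2\zeta.\tag{9}$$

Call $t$ *light* if $\sum_iI_i(\mathcal E_t)\le\ln n$. From each class that contains a light level, select one such level $u$. Let $Z$ be the set of players with $\tilde I_i(\mathcal E_u)>\zeta$ for some selected $u$. Then
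$$|Z|\le\frac2\zeta\cdot\frac{\ln n}\zeta=2\sqrt n\,\ln n.$$
If $t$ is light and $i\notin Z$, then (9) gives $\tilde I_i(\mathcal E_t)\le\min\{1,3\zeta\}$, and so $\ln(e/\tilde I_i(\mathcal E_t))\ge\frac15\ln n$. For light $t$, Lemma 5 now yields
$$\Pi(\mathcal E_t)(1-\Pi(\mathcal E_t))\le2K\sum_{i\in Z}I_i(\mathcal E_t)+\frac{10K+1}{\ln n}\sum_{i\in N}I_i(\mathcal E_t).$$
This also holds for all other $t$, since the right side then exceeds $1$.

Integrate over $t\in\mathbb R$. With $S'$ an independent copy of $S$, the left side becomes
$$\tfrac12\,\mathbb E_\Pi|F(S)-F(S')|\ge\tfrac12\,\mathbb E_\Pi|F-\mathbb E_\Pi F|.$$
On the right, $\int I_i(\mathcal E_t)\,dt=\mathbb E_\Pi|F(S\cup i)-F(S\setminus i)|$. The lemma follows because $|Z|=O(n/\ln n)$. ∎

*Proof of (i).* Let $F(S)=P(S)/\Pi(S)$, and let $\Pi_{-i}$ be the law of $S\setminus i$ under $\Pi$. For $S\subseteq N\setminus i$ we have $A_i(S)=F(S\cup i)\Pi_{-i}(S)$ and $B_i(S)=F(S)\Pi_{-i}(S)$. Hence
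$$\mathbb E_\Pi|F(S\cup i)-F(S\setminus i)|=2d_{TV}(A_i,B_i),\qquad\mathbb E_\Pi|F-1|=2d_{TV}(P,\Pi).$$
Lemma 6 and Proposition 3 give the bound on $d_{TV}(P,\Pi)$.

The law of $S\setminus i$ under $P$ is $p_iA_i+q_iB_i$. So for $0\le v\le1$,
$$|\xi_i(v,P)-\xi_i(v,\Pi)|\le d_{TV}(A_i,\Pi_{-i})+d_{TV}(B_i,\Pi_{-i})\le d_{TV}(A_i,B_i)+2d_{TV}(P,\Pi).$$
This gives the second bound. ∎

*Proof of (ii).* We use two copies of the tribes construction of Ben-Or and Linial (1990). Let $k\ge1$ be maximal with $2k2^k\le n-1$, so that $2^{-k}=O(\ln n/n)$. Form two disjoint chambers, each made of $2^k$ disjoint blocks of $k$ players. At least one player $i_0$ is left over.

Let $\mathcal W_j$ be the event that $S$ contains a whole block of chamber $j$. Under the uniform measure, $\mathcal W_1$ and $\mathcal W_2$ are independent, each with probability
$$w=1-(1-2^{-k})^{2^k}\in[\tfrac12,\tfrac34].$$
Let $P$ be uniform on $\mathcal W=\mathcal W_1\cup\mathcal W_2$. This set contains at least three quarters of all coalitions, so $P$ is non-degenerate.

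The law $A_i$ is uniform on $\{S\subseteq N\setminus i:S\cup i\in\mathcal W\}$, which has density at least $3/4$ in $2^{N\setminus i}$. The law $B_i$ is uniform on its subset $\{S\subseteq N\setminus i:S\in\mathcal W\}$. The two sets coincide for a leftover player. For any other player, a coalition in their difference must contain the rest of her block, so the difference has density at most $2^{1-k}$. Proposition 3 gives
$$\varepsilon(P)\le\tfrac43\,2^{1-k}=O(\ln n/n).$$

Next, $P(\mathcal W_j^c)=(1-w)/(2-w)\ge1/5$ and $P(\mathcal W^c)=0$. Every product measure satisfies $\Pi(\mathcal W^c)=\Pi(\mathcal W_1^c)\,\Pi(\mathcal W_2^c)$. Since $(\frac15-\frac1{40})^2>\frac1{40}$, some $\mathcal E\in\{\mathcal W_1,\mathcal W_2,\mathcal W\}$ has $|P(\mathcal E)-\Pi(\mathcal E)|>1/40$. This bounds $d_{TV}(P,\Pi)$ from below.

Finally, consider the simple game $v(S)=\mathbf 1[i_0\in S]\,\mathbf 1[S\in\mathcal E]$. Player $i_0$ votes independently of the others under both $P$ and $\Pi$. Her prediction values are therefore $P(\mathcal E)$ and $\Pi(\mathcal E)$, which differ by more than $1/40$. ∎

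## References

Ben-Or, M. and N. Linial (1990). Collective coin flipping. In S. Micali (Ed.), *Randomness and Computation*. Academic Press.

Bourgain, J., J. Kahn, G. Kalai, Y. Katznelson, and N. Linial (1992). The influence of variables in product spaces. *Israel Journal of Mathematics 77*, 55–64.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica 18*, 27–35.

Häggström, O., G. Kalai, and E. Mossel (2006). A law of large numbers for weighted majority. *Advances in Applied Mathematics 37*, 112–123.

Jia, R., D. Dao, B. Wang, et al. (2019). Towards efficient data valuation based on the Shapley value. In *Proceedings of AISTATS*, 1167–1176.

Kahn, J., G. Kalai, and N. Linial (1988). The influence of variables on Boolean functions. In *Proceedings of FOCS*, 68–80.

Koster, M., S. Kurz, I. Lindner, and S. Napel (2017). The prediction value. *Social Choice and Welfare 48*, 433–460. Preprint, November 2013.

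Owen, G. (1972). Multilinear extensions of games. *Management Science 18*, P64–P79.

Shapley, L. S. (1953). A value for $n$-person games. In *Contributions to the Theory of Games II*, 307–317. Princeton University Press.

Straffin, P. D. (1977). Homogeneity, independence, and power indices. *Public Choice 30*, 107–118.

Talagrand, M. (1994). On Russo's approximate zero-one law. *Annals of Probability 22*, 1576–1587.

Wang, J. T. and R. Jia (2023a). Data Banzhaf: A robust data valuation framework for machine learning. In *Proceedings of AISTATS*. arXiv:2205.15466.

Wang, J. T. and R. Jia (2023b). A note on "Towards efficient data valuation based on the Shapley value". arXiv:2302.11431.

Weber, R. J. (1988). Probabilistic values for games. In A. E. Roth (Ed.), *The Shapley Value*, 101–119. Cambridge University Press.

Young, A. J. and H. D. Pfister (2024). On the maximal L1 influence of real-valued boolean functions. arXiv:2406.10772.
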